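# Regression with Sparse Comparisons: The Minimax Rate for Every Comparison Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Balakrishnan, Singh and Dubrawski showed that $m$ labels and a perfect ranking of $n$ points suffice to estimate an $s$-Hölder function of $d$ variables with mean squared error $\widetilde O(m^{-2/3}+n^{-2s/d})$. We replace the ranking by noisy comparisons along the edges of an arbitrary fixed graph and determine the minimax rate. Our bounds match up to constants whenever $d>3s$, and up to at most one logarithm for all $d\ge s$. For $d>3s$ and bounded comparison noise, the full-ranking rate is already attained when each point is compared with about $n^{s/d}$ others in any regular pattern, and this degree is sharp. The graph need not be connected, and most of its components may contain no label. As a special case we obtain the optimal rate for separately ranked groups, a question that Xu et al. left open.

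## 1 Introduction

Estimating an $s$-Hölder function on $[0,1]^d$ from $m$ noisy labels incurs a mean squared error (MSE) of order $m^{-2s/(2s+d)}$. Ordinal information can remove the dimension from this exponent. The main theorem of Xu et al. (2020, Theorem 1) states that, for $s\le1$, a perfect ranking of $n$ sample points reduces the MSE to
$$O\big(m^{-2/3}\log^2 n\,\log m+n^{-2s/d}\big).\tag{1}$$

The second term is small only when $n$ is exponential in $d$. A total order on so many points is a strong requirement, and ordinal data often arrive in fragments.

**Example 1: Batches.** Each annotator ranks a short list of items, and different annotators receive different items. There may be far more lists than labels.

**Example 2: A fixed questionnaire.** The pairs to be compared are chosen in advance. Each item appears in few of them, and the answers are least reliable when two items have similar values.

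In neither case can the total order be recovered. We ask how much of (1) survives.

### 1.1 Our Contributions

We describe the compared pairs by a graph $G$ on the $n$ points. Its value for regression is governed by the function
$$\mu(p)=\min_{S\subseteq[n]}\big\{|S|+p\cdot e(G-S)\big\},\qquad p\ge0,\tag{2}$$
where $e(G-S)$ counts the edges with no endpoint in $S$. In this summary, take $d>3s$ and suppose each answer is correct with probability at least a constant above $1/2$.

- **Every graph.** The minimax MSE is of order
$$m^{-2/3}+\min\{m^{-2s/(2s+d)},\varepsilon^2\},\qquad\text{where }\mu(\varepsilon)\asymp\varepsilon^{-d/s}.$$
The upper bound makes no assumption on the covariate distribution (Theorems 1 and 2).

- **Sparse designs.** For a regular graph with $N$ edges, $\varepsilon^2\asymp n^{-2s/d}+N^{-2s/(d+s)}$. Hence the rate in (1) needs only $n^{1+s/d}$ passive noisy comparisons, and no fixed graph reaches $n^{-2s/d}$ with a smaller order of comparisons (Corollaries 4 and 5).

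- **Partial orders.** We find the optimal rate for separately ranked groups of arbitrary sizes. Groups of size $n^{s/d}$ are as useful as one ranking of all $n$ points (Corollary 6).

The full results also cover noise that grows near ties, with sharp dependence on the noise level, and a low-dimensional regime in which the numbers of labels and comparisons enter as a product. They are information-theoretic: our estimator searches over nets and is not computationally efficient.

### 1.2 Related Work

The closest work is Xu et al. (2020) and its conference version (Xu et al., 2018). They prove that (1) is optimal up to logarithms. They also treat noisy comparisons of all pairs through the sorting algorithm of Braverman and Mossel (2009), at the cost of an extra $\widetilde O(n^{-1/2})$ term, and mention randomly sampled pairs without giving a rate. For $k$ ranked groups containing $m_1,\dots,m_k$ labels, they state the bound $\sum_jm_j^{-2/3}+n^{-2s/d}$ and ask for the optimal rate. Their model of an adversarially corrupted ranking is different from ours, and we do not address it.

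Fixed comparison graphs have been studied for items without covariates. In parametric models the error depends on the Laplacian spectrum (Shah et al., 2016). In permutation-based models with randomly placed items, Pananjady et al. (2017) bound it through the degree sequence. Matching-type effective sample sizes, which are relatives of (2), appear in learning from networked examples (Wang et al., 2014). Su et al. (2026) improve on supervised regression rates using numerical pseudo-labels.

We borrow several ideas. Tournaments over nets go back to Le Cam (1973) and Birgé (1983). The relation between monotone functions and Wasserstein distance was used for uncoupled regression by Rigollet and Weed (2019). Our approximate form of it combines the change of variables of Minty (1962) with the extension formula of McShane (1934). Our edge-counting lemma follows the proof of the inequality of Janson (1990).

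Section 2 states the results and Section 3 discusses what remains open. Appendix A gives complete proofs, using standard facts listed in Appendix B.

## 2 Nonparametric Regression with a Comparison Graph

### 2.1 Background and Problem Setup

Fix $0<s\le d$ and put $\alpha=d/s$. Let $\mathcal F$ consist of the functions $f:[0,1]^d\to[-M,M]$ whose partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. For $s\le1$ this is the class used by Xu et al. (2020).

The points $X_1,\dots,X_n$ are i.i.d. from an unknown distribution $P$ on $[0,1]^d$. Besides the points, we observe two kinds of data.

1. **Comparisons.** Let $G$ be a fixed simple graph on $[n]$ with $N$ edges. Each edge yields an answer $Z_{ij}=-Z_{ji}\in\{\pm1\}$. Given the points, the answers on edges with $f(X_i)\ne f(X_j)$ are independent. For known $\lambda\in(0,1/2]$ and $\kappa\ge0$, they satisfy
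$$\mathbb P(Z_{ij}=1\mid X_1,\dots,X_n)\ge\tfrac12+\lambda\min\{1,f(X_i)-f(X_j)\}^\kappa\quad\text{if }f(X_i)>f(X_j).\tag{3}$$
Answers on tied edges are unrestricted.

2. **Labels.** For $i$ in a uniformly random set $\mathcal L\subseteq[n]$ of size $m\ge1$, we observe $y_i=f(X_i)+\xi_i$. The $\xi_i$ are independent standard Gaussians. The set $\mathcal L$, the noise $\xi$ and the pair $(X,Z)$ are independent.

The case $\kappa=0$ is bounded noise. A perfect ranking corresponds to $\kappa=0$, $\lambda=1/2$ and the complete graph. The Bradley–Terry and Thurstone models satisfy (3) with $\kappa=1$.

Write $\|\cdot\|_P$ for the $L^2(P)$ norm and $\|\cdot\|_n$ for its empirical version on all $n$ points. The minimax risk is
$$\mathfrak M=\inf_{\widehat f}\ \sup\ \mathbb E\|\widehat f-f\|_P^2,$$
where the supremum is over $P$, $f\in\mathcal F$ and all answer distributions allowed above. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,s,L,M,\kappa)$.

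To state the rate, define
$$\psi(r,t)=r\,t^{\alpha-2}\,\mu(\lambda^2r\,t^{2\kappa-1}),$$
$$\Phi=\sup\big\{r>0:\ \text{some }t\in[\sqrt r,1]\text{ satisfies }mrt^\alpha\le1\text{ and }\psi(r,t)\le1\big\}.\tag{4}$$
An error of height $t$ on a set of probability $r/t^2$ contributes $r$ to the MSE. The two conditions in (4) express that neither the labels nor the comparisons can rule out such an error.

The function $\mu$ is nondecreasing and concave, with $0\le\mu(p)\le\min\{n,pN\}$. Hence $\mu(ap)$ always lies between $\mu(p)$ and $a\mu(p)$. Put $\alpha_-=\min\{2,3-2\kappa\}$ and $\alpha_+=\max\{2,3-2\kappa\}$. For $0<a\le1\le b$ it follows that
$$\psi(ar,t)\ge a^2\psi(r,t),\qquad b^{\alpha-\alpha_+}\psi(r,t)\le\psi(r,bt)\le b^{\alpha-\alpha_-}\psi(r,t).\tag{5}$$

If $\alpha\ge\alpha_+$, and in particular if $d\ge3s$, both conditions in (4) are easiest to meet at $t=\sqrt r$. In that case
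$$\Phi=\min\{m^{-2s/(2s+d)},\varepsilon_G^2\},\qquad \varepsilon_G:=\max\{t\in(0,1]:\mu(\lambda^2t^{1+2\kappa})\le t^{-d/s}\}.\tag{6}$$

### 2.2 Regression on an Arbitrary Graph

#### 2.2.1 Upper Bounds for the Tournament–Regression Algorithm

For each $t>0$, fix a sup-norm $t$-net $\mathcal F_t\subseteq\mathcal F$ with $\log|\mathcal F_t|\le C_0t^{-\alpha}$. The algorithm has parameters $\rho\in[m^{-2/3},1]$ and $R\ge\rho$. Set
$$\tau=(m\rho)^{-1/\alpha}\le1,\qquad\mathcal T=\{2^j\sqrt\rho:j=0,1,\dots\}\cap(0,\tau],$$
$$\gamma_t=\lambda^2t^{2\kappa},\qquad H_t=(2C_0+1)t^{-\alpha}.$$
The set of scales $\mathcal T$ may be empty, and $|\mathcal T|\lesssim\log(2m)$.

Two functions $u,v\in\mathcal F_t$ disagree at scale $t$ on the pairs in
$$D_t(u,v)=\{(x,x'):u(x)-u(x')\ge5t,\ \ v(x')-v(x)\ge5t\}.$$
Let $E_t(u,v)$ be the set of oriented edges $(i,j)$ of $G$ with $(X_i,X_j)\in D_t(u,v)$.

> **Algorithm 1: Tournament–Regression**
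>
> 1. For each $g\in\mathcal F_{\sqrt\rho}$ and $t\in\mathcal T$, fix in advance $g_t\in\mathcal F_t$ with $\|g-g_t\|_\infty\le t$.
> 2. Call $u\in\mathcal F_t$ *defeated* if some $v\in\mathcal F_t$ satisfies $|E_t(u,v)|\ge H_t/\gamma_t$ and $\sum_{(i,j)\in E_t(u,v)}Z_{ij}\le0$.
> 3. Let $V$ be the set of $g\in\mathcal F_{\sqrt\rho}$ such that $g_t$ is undefeated for every $t\in\mathcal T$.
> 4. Choose a maximal subset $V'\subseteq V$ whose pairwise $\|\cdot\|_n$-distances exceed $C_1\sqrt R$, where $C_1$ is a large constant.
> 5. Return a minimizer $\widehat f$ of $\sum_{i\in\mathcal L}(y_i-g(X_i))^2$ over $g\in V'$, or $0$ if $V$ is empty.

**Theorem 1.** *For every graph $G$, every $m\le n$ and every $\lambda$,*
$$\mathfrak M\lesssim\begin{cases}m^{-2/3}+\Phi,&\alpha\notin[\alpha_-,\alpha_+],\\ m^{-2/3}+\Phi\log(2m),&\alpha\in[\alpha_-,\alpha_+].\end{cases}$$

**Remarks.** (1) Since $\alpha_+\le3$, there is no logarithm when $d>3s$.

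(2) The proof uses only the boundedness and the sup-norm entropy of $\mathcal F$.

**Proof Sketch.** An approximation of $f$ survives the tournament. If two candidates order many pairs oppositely, then $G$ contains enough such pairs to defeat one of them. Any two survivors that are close at the coarse scale $\tau$ are therefore nearly increasing functions of one common variable, so their distance is controlled by the distance between their quantile functions. Quantile functions are monotone and univariate, which gives $\log|V'|\lesssim m\rho$. Least squares then succeeds with $m$ labels. Appendix A.1 has the details. ∎

#### 2.2.2 Lower Bounds

**Theorem 2.** *For every graph $G$, every $m\le n$ and every $\lambda$,*
$$\mathfrak M\gtrsim m^{-2/3}+\Phi.$$
*When $\kappa=0$ and $\lambda=1/2$, this holds even if all answers come from one total order consistent with $f$. When $s\le1$, it holds with $P$ uniform on a finite union of cubes whose total volume depends only on $d$.*

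**Proof Sketch.** We place about $t^{-\alpha}$ atoms, of total mass $\theta=r/t^2$, on about $1/t$ levels, and hide one bit in the value of $f$ at each atom. Take a set $S$ attaining the minimum in (2). Ties can be ordered so that a vertex of $S$ reveals at most the bit of its own atom. An edge outside $S$ is informative only if its endpoints are at atoms on the same level, which has probability $O(\theta^2t)$. These two sources of information give the two terms in (2), and Assouad's lemma applies. See Appendix A.2. ∎

For the graphs in our examples, a matching bound in high dimension needs neither a special design nor a special treatment of ties. Call a graph *$B$-regular* if its maximum degree is at most $B\ge1$ times its average degree.

**Theorem 3.** *Let $G$ be a disjoint union of $B$-regular graphs, and let $s\le1$. Restrict $P$ to be uniform on $[0,1]^d$, and restrict the answers to be independent noisy copies of the order of $f$ with ties broken by index. The minimax risk is still at least*
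$$c\big(m^{-2/3}+\min\{m^{-2s/(2s+d)},\varepsilon_G^2\}\big),$$
*where $c>0$ may also depend on $B$.*

### 2.3 Regression with Sparse Noisy Comparisons

In this subsection constants may depend on $B$. Put $\beta=3-2\kappa-\alpha$ and
$$\rho_N=\begin{cases}(\lambda^2N)^{-2s/(d+s+2\kappa s)},&\beta\le0,\\[2pt] \big((\lambda^2N)^\alpha\,m^\beta\big)^{-1/(2\alpha+\beta)},&\beta>0.\end{cases}$$

**Corollary 4.** *If $G$ is $B$-regular with $N\ge1$ edges and $\beta\neq0$, then*
$$\mathfrak M\asymp m^{-2/3}+n^{-2s/d}+\min\{m^{-2s/(2s+d)},\rho_N\}.$$
*For $\beta=0$ the upper bound holds with the last term multiplied by $\log(2m)$. The lower bound holds for every $\beta$ and every graph with $n$ vertices and $N$ edges.*

**Corollary 5.** *We have $\mathfrak M\asymp m^{-2/3}+n^{-2s/d}$ in each of the following cases:*

*(a) $d>(3-2\kappa)s$, and $G$ is $B$-regular with average degree at least $\lambda^{-2}n^{(1+2\kappa)s/d}$;*

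*(b) $\kappa=0$ and $G$ is complete, with constants that may depend on $\lambda$.*

*Conversely, any sequence of graphs with $\mathfrak M=O(n^{-2s/d})$ as $n\to\infty$ has average degree $\Omega(\lambda^{-2}n^{(1+2\kappa)s/d})$.*

**Remarks.** (1) Part (a) obtains the rate in (1) from sparse noisy data. Part (b) contains the bound (1) in every dimension, and removes the $n^{-1/2}$ term from the noisy-comparison bound of Xu et al. (2020).

(2) With bounded noise and $d>3s$, an MSE of order $\varepsilon^2$ is achieved with $\varepsilon^{-3}$ labels, $\varepsilon^{-d/s}$ points and $\varepsilon^{-1}$ comparisons per point. Only the number of points has an exponent that depends on $d$.

(3) With bounded noise and $d<3s$, we have $\rho_N\asymp N^{-d/(d+3s)}m^{-(3s-d)/(d+3s)}$. The hardest instances then concentrate their errors on a set of small probability.

### 2.4 Regression with Partial Orders

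**Corollary 6.** *Let $d>3s$. Suppose the points are split in advance into groups of sizes $n_1,\dots,n_k$, and each group is ranked perfectly. Let $\varepsilon$ be the largest $t\le1$ with*
$$\sum_{j=1}^kn_j\min\{1,t(n_j-1)\}\le t^{-d/s}.$$
*The minimax risk is of order $m^{-2/3}+\min\{m^{-2s/(2s+d)},\varepsilon^2\}$. If all groups have size $q\ge2$, this is of order*
$$m^{-2/3}+n^{-2s/d}+\min\{m^{-2s/(2s+d)},(nq)^{-2s/(d+s)}\}.$$

By convexity, the earlier label term $\sum_jm_j^{-2/3}$ is at least $k^{5/3}m^{-2/3}$, which is uninformative once $k\ge m^{2/5}$. The optimal label term does not depend on $k$. For $s\le d\le3s$, Theorems 1 and 2 give the rate for ranked groups up to at most one logarithm.

## 3 Discussion

The dimension-free label rate does not require recovering a ranking. It is enough that the comparisons force the plausible regression functions to order most pairs alike, and the function $\mu$ measures when a graph does this. Several questions remain.

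**Computation.** The Ranking-Regression algorithm of Xu et al. (2020) runs in polynomial time, and Algorithm 1 does not. We do not know an efficient method attaining Theorem 1.

**Low dimensions.** We have not determined whether the logarithm is needed for $\alpha\in[\alpha_-,\alpha_+]$.

**Narrower models.** For graphs with very unequal degrees, such as stars, Theorem 2 uses the freedom to order ties, and excluding ties may improve the rate. For $s>1$ or $\alpha<\alpha_+$, the uniform design may also admit a faster rate than the worst-case design.

## Appendix A. Detailed Proofs

### A.1 Proof of Theorem 1

We prove a more flexible statement first.

**Proposition 7.** *Let $\rho\in[m^{-2/3},1]$, and let $r_t>0$ satisfy $\psi(r_t,t)\ge1$ for each $t\in\mathcal T$. With $R=\rho+\sum_{t\in\mathcal T}r_t$, Algorithm 1 satisfies $\mathbb E\|\widehat f-f\|_P^2\lesssim R$.*

To handle atoms, the analysis uses $\Omega=[0,1]^d\times[0,1]$ with the atomless measure $\bar P=P\otimes\mathrm{Unif}[0,1]$. Each $X_i$ receives an independent auxiliary coordinate, which functions in $\mathcal F$ ignore. Let $Q_g$ be the quantile function of $g$ under $\bar P$.

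The following four lemmas hold under the hypotheses of the proposition.

**Lemma 8.** *Fix $f^\circ\in\mathcal F_{\sqrt\rho}$ with $\|f^\circ-f\|_\infty\le\sqrt\rho$. With probability $1-O(m^{-2/3})$, we have $f^\circ\in V$, and for all $g,h\in V$ and $t\in\mathcal T$ there is a set $W_t\subseteq\Omega$ such that*
$$\bar P(W_t)\lesssim r_t/t^2,\qquad\min\{g(x)-g(x'),\,h(x')-h(x)\}<9t\quad\text{for all }x,x'\notin W_t.\tag{7}$$

**Lemma 9.** *If $g,h\in\mathcal F$ satisfy (7) for all $t\in\mathcal T$ and $\|g-h\|_\infty\le2\tau$, then*
$$\|g-h\|_P\le\|Q_g-Q_h\|_{L^2(0,1)}+C\sqrt R.$$

**Lemma 10.** *With probability $1-O(m^{-2/3})$, all $g,h\in\mathcal F$ satisfy*
$$\|g-h\|_P^2\lesssim\|g-h\|_n^2+R,\qquad\|g-h\|_n^2\lesssim\|g-h\|_P^2+R.$$

**Lemma 11.** *If $V'\ne\emptyset$, then*
$$\mathbb E\big[\|\widehat f-f\|_n^2\mid X,Z\big]\lesssim\min_{g\in V'}\|g-f\|_n^2+\frac{\log|V'|}m.$$

**Proof of Proposition 7.** The events in Lemmas 8 and 10 depend only on $(X,Z)$. Their failure contributes $O(m^{-2/3})$ to the risk, since the loss is at most $4M^2$. Suppose both hold.

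Classify each $g\in V$ by two items: a nearest element of $\mathcal F_\tau$, and an element nearest to $Q_g$ in an $L^2(0,1)$ $\sqrt\rho$-net of the nondecreasing functions bounded by $M$. By Fact 1, the logarithm of the number of classes is at most
$$C(\tau^{-\alpha}+\rho^{-1/2})\le2Cm\rho,$$
where we used $\rho\ge m^{-2/3}$.

By Lemmas 9 and 10, each class has $\|\cdot\|_n$-diameter at most $C_1\sqrt R$ for a suitable constant $C_1$. So $V'$ meets each class at most once, and $\log|V'|\lesssim m\rho$.

By maximality, $V'$ contains a function within $C_1\sqrt R$ of $f^\circ$ in $\|\cdot\|_n$. Lemma 11 bounds the conditional expectation of $\|\widehat f-f\|_n^2$ by $CR$, and Lemma 10 transfers this bound to $\|\cdot\|_P$. ∎

**Proof of Theorem 1.** Take $\rho=m^{-2/3}+2\Phi$. If $\rho>1$, the zero estimator suffices. If $\mathcal T$ is empty, Proposition 7 applies with $R=\rho$.

Otherwise, every $t\in\mathcal T$ satisfies $\sqrt{2\Phi}\le t\le1$ and $2\Phi\,mt^\alpha\le1$. Since $\Phi>0$, definition (4) forces $\psi(2\Phi,t)>1$. The choice $r_t=2\Phi$ gives the bound with the logarithm.

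Outside $[\alpha_-,\alpha_+]$, put $t^*=\max\mathcal T$ and choose
$$r_t=2\Phi\,(\sqrt\rho/t)^{(\alpha-\alpha_+)/2}\ \text{ if }\alpha>\alpha_+,\qquad r_t=2\Phi\,(t/t^*)^{(\alpha_--\alpha)/2}\ \text{ if }\alpha<\alpha_-.$$
By (5), $\psi(r_t,t)$ is at least $\psi(2\Phi,\sqrt\rho)$ in the first case and at least $\psi(2\Phi,t^*)$ in the second. Both exceed $1$. The sums are geometric, so $\sum_tr_t\lesssim\Phi$. ∎

#### A.1.1 Proof of Lemma 8

The graph enters through the following estimate.

**Lemma 12.** *Let $p>0$, $J\ge1$, $2Jp\le1$ and $0<\gamma\le1$. Independently give each vertex at most one of the marks $(j,+),(j,-)$, $j\in[J]$, each mark having probability $p$. Let $Y$ count the edges joining marks $(j,+)$ and $(j,-)$ for some $j$. With $I=Jp\,\mu(\gamma p)$,*
$$\mathbb P(\gamma Y\le I/36)\le e^{-I/180}.$$

*Proof.* Put $\Delta=\lceil1/(\gamma p)\rceil\le2/(\gamma p)$. Let $G'$ be an edge-maximal subgraph of $G$ with maximum degree at most $\Delta$, and let $S$ be its set of vertices of degree $\Delta$. Every edge of $G-S$ belongs to $G'$, and $|S|\le2\gamma p\,e(G')$. Hence $\mu(\gamma p)\le3\gamma p\,e(G')$.

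Assign signs to the vertices so that $N'\ge e(G')/2$ edges of $G'$ join opposite signs, and call these the cut edges. Then $\gamma pN'\ge\mu(\gamma p)/6$.

Let $\chi_{ij}$ indicate that vertex $i$ has the mark with index $j$ and with its own sign. Put $Y_j=\sum\chi_{ij}\chi_{i'j}$, summed over cut edges $ii'$. Then $Y\ge\sum_jY_j$, and Fact 3 gives
$$\mathbb Ee^{-zY}\le(\mathbb Ee^{-zY_1})^J\qquad(z\ge0).$$

The variables $\chi_{i1}$ are independent Bernoulli$(p)$. For a cut edge $e$, let $\mathcal E_e$ be the event that both its endpoints have $\chi_{i1}=1$. Write $Y_1=U_e+U_e'$, where $U_e$ collects the terms of edges meeting $e$, including $e$ itself. Then $U_e'$ is independent of $\mathcal E_e$, and
$$\mathbb E[U_e\mid\mathcal E_e]\le1+2\Delta p\le5/\gamma.$$
For $0\le z\le\gamma/5$, the inequalities of Harris and Jensen give
$$\mathbb E[e^{-zY_1}\mid\mathcal E_e]\ge\mathbb E[e^{-zU_e}\mid\mathcal E_e]\;\mathbb Ee^{-zU_e'}\ge\tfrac13\,\mathbb Ee^{-zY_1}.$$

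Multiplying by $\mathbb P(\mathcal E_e)=p^2$ and summing over $e$ shows that $-\frac{d}{dz}\log\mathbb Ee^{-zY_1}\ge N'p^2/3$ on this interval. Therefore
$$\mathbb Ee^{-\gamma Y/5}\le e^{-\gamma JN'p^2/15}\le e^{-I/90},$$
and Markov's inequality completes the proof. ∎

Now fix $t\in\mathcal T$.

**Survival of $f^\circ$.** We have $\|f^\circ_t-f\|_\infty\le2t$. So every $(i,j)\in E_t(f_t^\circ,v)$ satisfies $f(X_i)-f(X_j)\ge t$, and hence $\mathbb E[Z_{ij}\mid X]\ge2\sqrt{\gamma_t}$. By Hoeffding's inequality, a given $v$ defeats $f_t^\circ$ with probability at most $e^{-2H_t}$. A union bound shows that $f_t^\circ$ is defeated with probability at most $\exp(-t^{-\alpha})$.

**Separated pairs.** Put $J=\lceil1/t\rceil$ and $p=180(2C_0+1)\,r_t/t$. A *rectangle* for $(u,v)$ is a pair of disjoint sets $A^+,A^-\subseteq\Omega$, each of measure $p$, with $A^+\times A^-\subseteq D_t(u,v)$. Call $(u,v)$ *separated* if it has $J$ rectangles whose $2J$ sets are pairwise disjoint. This property does not depend on the data.

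For a separated pair, mark each vertex by the set containing its point, and apply Lemma 12 with $\gamma=\gamma_t$. Here
$$I\ge180(2C_0+1)\,\frac{r_t}{t^2}\,\mu(\gamma_tr_t/t)=180H_t\,\psi(r_t,t)\ge180H_t.$$
So $|E_t(u,v)|<H_t/\gamma_t$ has probability at most $e^{-H_t}$. Outside an event of probability $\exp(-t^{-\alpha})$, every separated pair in $\mathcal F_t^2$ therefore has $|E_t(u,v)|\ge H_t/\gamma_t$.

The sums of answers over $E_t(u,v)$ and $E_t(v,u)$ are negatives of each other, so one member of each such pair is defeated. Consequently, for $g,h\in V$ the pair $(u,v)=(g_t,h_t)$ is not separated.

**Construction of $W_t$.** Take a maximal family of disjoint rectangles for $(u,v)$. It has fewer than $J$ members, and the complement $\Omega'$ of their union contains no rectangle.

Divide $\Omega'$ into the at most $2M/t+2$ nonempty columns
$$\Omega_a=\Omega'\cap\{at\le u<(a+1)t\},\qquad a\in\mathbb Z.$$
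Discard every column of measure at most $p$. From each other column discard a set $\Omega_a^{\rm low}$ of measure $p$ on which $v$ is smallest, and a set $\Omega_a^{\rm high}$ of measure $p$ on which $v$ is largest. These sets exist because $\bar P$ is atomless. Let $W_t$ be the union of $\Omega\setminus\Omega'$ and all discarded sets. Then $\bar P(W_t)\lesssim p/t\lesssim r_t/t^2$.

Suppose $x\in\Omega_a$ and $x'\in\Omega_b$ lie outside $W_t$ and violate (7). Then $u(x)-u(x')\ge7t$ and $v(x')-v(x)\ge7t$. All $z\in\Omega_a^{\rm low}$ and $z'\in\Omega_b^{\rm high}$ then satisfy
$$u(z)-u(z')\ge5t,\qquad v(z')-v(z)\ge v(x')-v(x)\ge5t.$$
This is a rectangle inside $\Omega'$, a contradiction.

Finally, $t^{-\alpha}\ge m\rho\ge m^{1/3}$ on $\mathcal T$. The total failure probability is at most $2|\mathcal T|\exp(-m^{1/3})\lesssim m^{-2/3}$. ∎

#### A.1.2 Proof of Lemma 9

Define $w(x)=18\max\big(\{\sqrt\rho\}\cup\{t\in\mathcal T:x\in W_t\}\big)$. By (7),
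$$\|w\|_{\bar P}^2\lesssim\rho+\sum_{t\in\mathcal T}t^2\bar P(W_t)\lesssim R.$$
We claim that for all $x,x'\in\Omega$,
$$\delta:=\min\{g(x)-g(x'),\,h(x')-h(x)\}\le w(x)+w(x').\tag{8}$$
This is clear if $\delta<9\sqrt\rho$. Otherwise choose $t=2^j\sqrt\rho$ with $9t\le\delta<18t$. The two entries of the minimum sum to at most $2\|g-h\|_\infty\le4\tau$, so $\delta\le2\tau$ and $t\in\mathcal T$. By (7), one of $x,x'$ lies in $W_t$, which proves (8).

Put $a=g+h$ and $b=g-h$. Then (8) reads
$$b(x)-b(x')\le|a(x)-a(x')|+2w(x)+2w(x').$$
It follows that the $1$-Lipschitz function
$$\varphi(z)=\inf_{x'\in\Omega}\{b(x')+2w(x')+|z-a(x')|\}$$
satisfies $|\varphi(a(x))-b(x)|\le2w(x)$.

Both $\tilde g=(a+\varphi(a))/2$ and $\tilde h=(a-\varphi(a))/2$ are nondecreasing functions of $a$. They satisfy $|g-\tilde g|\le w$ and $|h-\tilde h|\le w$. By Fact 2,
$$\|g-h\|_P\le\|Q_{\tilde g}-Q_{\tilde h}\|_{L^2}+2\|w\|_{\bar P}\le\|Q_g-Q_h\|_{L^2}+4\|w\|_{\bar P}.\qquad∎$$

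#### A.1.3 Proof of Lemma 10

Let $P_n$ be the empirical measure, and let $\mathcal T'=\{2^j\sqrt\rho:j\ge0\}\cap(0,M]$. For $t\in\mathcal T'$, put $x_t=2C_0t^{-\alpha}+m\rho$ and consider the sets $A=\{|u-v|\ge3t\}$ with $u,v\in\mathcal F_t$. By Bernstein's inequality and a union bound, all of them satisfy
$$P(A)\le2P_n(A)+Cx_t/n,\qquad P_n(A)\le2P(A)+Cx_t/n,$$
except with probability $2|\mathcal T'|e^{-m\rho}\lesssim m^{-2/3}$.

If $u,v$ are within $t$ of $g,h$, then $\{|g-h|\ge5t\}\subseteq A\subseteq\{|g-h|\ge t\}$. Moreover, for $|z|\le2M$,
$$z^2\le25\rho+100\sum_{t\in\mathcal T'}t^2\,\mathbf 1\{|z|\ge5t\},\qquad\sum_{t\in\mathcal T'}t^2\,\mathbf 1\{|z|\ge t\}\le\tfrac43z^2.$$
Integrating with $z=g-h$ gives both claimed inequalities, with an additive error of order $\rho+\sum_{t\in\mathcal T'}t^2x_t/n$.

For $t\in\mathcal T$, the bounds $\psi(r_t,t)\ge1$ and $\mu\le n$ give $t^{2-\alpha}/n\le r_t$. For $t>\tau$ we have $t^{-\alpha}\le m\rho$. Since $m\le n$ and $\sum_{t\in\mathcal T'}t^2\lesssim1$, the error is $O(R)$. ∎

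#### A.1.4 Proof of Lemma 11

Condition on $(X,Z)$, which fixes $V'$. For $g\in V'$, write $\delta_i=g(X_i)-f(X_i)$ and $\Lambda(g)=\sum_{i\in\mathcal L}(\delta_i^2-2\xi_i\delta_i)$. Then $\widehat f$ minimizes $\Lambda$, and $\mathbb E\Lambda(g)=m\|g-f\|_n^2$.

Integrate over the Gaussian noise, and apply Maclaurin's inequality to the average over $\mathcal L$. Since $|\delta_i|\le2M$, this gives
$$\mathbb Ee^{-\Lambda(g)/4}=\mathbb E\prod_{i\in\mathcal L}e^{-\delta_i^2/8}\le\Big(\frac1n\sum_{i=1}^ne^{-\delta_i^2/8}\Big)^m\le e^{-cm\|g-f\|_n^2}.$$
Summing over $g$ yields $\mathbb E\exp\big(cm\|\widehat f-f\|_n^2-\Lambda(\widehat f)/4\big)\le|V'|$. By Jensen's inequality,
$$cm\,\mathbb E\|\widehat f-f\|_n^2\le\log|V'|+\tfrac14\mathbb E\Lambda(\widehat f)\le\log|V'|+\tfrac m4\min_{g\in V'}\|g-f\|_n^2.\qquad∎$$

### A.2 Proof of Theorem 2

We bound the two terms separately, using one construction.

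For an integer $\ell\ge1$, divide $[1/2,1]^d$ into $K=\ell^d$ equal cells. The *core* of a cell is the concentric cube of side $1/(4\ell)$. Rescale a fixed smooth bump to obtain functions $0\le\phi_k\le1$, supported inside cell $k$ and equal to $1$ on its core. By scaling and disjointness of the supports, there is a constant $a_0\in(0,1)$ such that
$$a_0x_1+\sum_kb_k\phi_k(x)\in\mathcal F\qquad\text{whenever }\max_k|b_k|\le a_0\ell^{-s}.\tag{9}$$

Choose a point $z_k$ in each core so that the first coordinates of these points are at least $1/(4K)$ apart. To do so, give equally spaced offsets to the $\ell^{d-1}$ cores that share a range of first coordinates.

**The term $m^{-2/3}$.** As in Xu et al. (2020), we use functions that all induce the same order. Take $\ell=\lceil m^{1/(3d)}\rceil$ and let $P$ be uniform on $\{z_1,\dots,z_K\}$. For $\omega\in\{0,1\}^K$, put
$$f_\omega=a_0x_1+\eta\sum_k\omega_k\phi_k,\qquad\eta=a_0/(8K).$$
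These functions lie in $\mathcal F$ by (9), because $s\le d$. They order the atoms identically, so noiseless answers with ties broken by index do not depend on $\omega$.

Flipping one bit changes the law of the data by at most $m\eta^2/(4K)\le1/4$ in squared Hellinger distance. Fact 4 gives $\mathfrak M\gtrsim\eta^2\asymp m^{-2/3}$.

**The term $\Phi$.** Let $(r,t)$ satisfy the conditions in (4). Put $\theta=r/t^2\le1$ and $p=\lambda^2\theta t^{1+2\kappa}$. The conditions become
$$m\theta t^2\le t^{-\alpha},\qquad\theta\mu(p)\le t^{-\alpha}.\tag{10}$$
Let $S$ attain the minimum defining $\mu(p)$. For a large constant $\Gamma\ge1$, take
$$\ell=\lceil\Gamma t^{-1/s}\rceil,\qquad\eta=a_0\ell^{-s}/3\le t,\qquad P=(1-\theta)\delta_0+\frac\theta K\sum_k\delta_{z_k}.$$

*The functions.* Choose $b_k\in[0,2\eta)$ so that $f_*=a_0x_1+\sum_kb_k\phi_k$ takes a value in $2\eta\mathbb Z$ at every $z_k$. Put $f_\omega=f_*+\eta\sum_k\omega_k\phi_k$, which lies in $\mathcal F$ by (9).

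A *level* is a maximal set of atoms with the same value of $f_*$. The origin forms its own level, and the order between different levels does not depend on $\omega$. In any other level, the first coordinates lie in an interval of length $2\eta/a_0$. Such a level has at most $\frac83K\ell^{-s}+1\le4K\ell^{-s}$ atoms, where we used $s\le d$. Its probability is therefore at most $4\theta t$.

*The answers.* Set $\sigma_i=2\omega_k-1$ if $i\in S$ and $X_i=z_k$, and set $\sigma_i=0$ otherwise. Order the vertices lexicographically by $(f_\omega(X_i),\sigma_i,i)$. This order is consistent with $f_\omega$.

Edges between levels report the order exactly. Edges within a level report it correctly with probability $1/2+\lambda\eta^\kappa$, independently. Function values within a level differ by $0$ or $\eta$, so (3) holds. For $\kappa=0$ and $\lambda=1/2$, all answers follow the total order.

*Flipping one bit.* Suppose no vertex of $S$ is at $z_k$, and flip $\omega_k$. Only the keys of vertices at $z_k$ change. Let $j$ be such a vertex, and let $i\in S$ be at an atom $z_l$ of the same level. Then $i$ is below $j$ if $\omega_l=0$ and above $j$ if $\omega_l=1$, whatever the value of $\omega_k$.

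Hence the law of an answer can change only on an edge of $G-S$ with one endpoint at $z_k$ and the other in the same level. The expected number of these edges is at most $8\theta^2t\,e(G-S)/K$.

Some vertex of $S$ is at $z_k$ with probability at most $\theta|S|/K$. The expected number of labels at $z_k$ is $m\theta/K$. Conditioning on $(X,\mathcal L)$ and using Fact 4, the squared Hellinger distance is at most
$$\frac{2\theta|S|}K+\frac{64\lambda^2\eta^{2\kappa}\theta^2t\,e(G-S)}K+\frac{m\theta\eta^2}{4K}\ \le\ \frac{64\,\theta\mu(p)+m\theta t^2}K\ \le\ \frac{65}{\Gamma^d}.$$
The last step uses (10) and $K\ge\Gamma^dt^{-\alpha}$. With $\Gamma^d=260$, Fact 4 gives $\mathfrak M\gtrsim\theta\eta^2\asymp r$. Taking the supremum over $r$ proves the bound.

**Designs with a density.** Let $s\le1$, and run both constructions with $L/2$ in place of $L$. Replace each atom of mass $w>0$ by a cube in $[0,1]^d$ that contains it and has volume $vw$.

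The $z_k$ have mass at most $\ell^{-d}$, are at least $1/(4\ell)$ apart, and are at least $1/2$ from the origin. So for a small $v=v(d)$, the distance between two cubes is at least half the distance between their atoms.

The function equal to $f_\omega(z)$ on the cube of $z$ is then Hölder with constant $L$ on the union of the cubes. It extends to a member of $\mathcal F$ by McShane's formula and truncation at $\pm M$. With $P$ uniform on the union, both arguments apply unchanged. ∎

### A.3 Proof of Theorem 3

Put $\bar\mu(p)=\sum_i\min\{1,p\deg(i)\}$. Taking $S=\{i:p\deg(i)\ge1\}$ in (2) shows that $\mu\le\bar\mu$. In a $B$-regular graph, fewer than $n/(4B)$ vertices meet at most $N/2$ edges. Hence such a graph satisfies
$$\frac{\min\{n,2pN\}}{4B}\le\mu(p)\le\bar\mu(p)\le\min\{n,2pN\}.\tag{11}$$
Both $\mu$ and $\bar\mu$ add over disjoint unions, so $\bar\mu\le4B\mu$ for the graphs in the theorem.

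Take $t=\min\{m^{-1/(2+\alpha)},\varepsilon_G\}$ and $p=\lambda^2t^{1+2\kappa}$. Then $mt^2\le t^{-\alpha}$ and $\bar\mu(p)\le4Bt^{-\alpha}$. Let $\ell=\lceil\Gamma t^{-1/s}\rceil$, $\eta=a_0\ell^{-s}/3$ and $f_\omega=a_0x_1+\eta\sum_k\omega_k\phi_k$.

Call $x,x'$ *close* if $a_0|x_1-x_1'|\le\eta$. A uniform point is close to a given point with probability at most $t$. Answer close pairs correctly with probability $1/2+\lambda t^\kappa$, and all other pairs exactly. Close pairs differ in value by at most $2\eta\le t$, so (3) holds. The answers on the other pairs do not depend on $\omega$.

Flipping $\omega_k$ affects only labels in cell $k$ and close edges with an endpoint there. With $S$ as above, treat separately the event that some vertex of $S$ lies in that cell. The squared Hellinger distance is then at most
$$\frac1K\Big(2|S|+8p\sum_{i\notin S}\deg(i)+mt^2\Big)\le\frac{8\bar\mu(p)+mt^2}K\le\frac{32B+1}{\Gamma^d}.$$
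Since $\|\phi_k\|_P^2\ge4^{-d}/K$, Fact 4 with $\Gamma$ large gives a lower bound of order $t^2$.

For the term $m^{-2/3}$ we use the family of Xu et al. (2020). Let $K=\lceil m^{1/3}\rceil$, let $\zeta$ be a nonzero smooth bump supported in $(0,1)$, and put
$$f_\omega(x)=a_0x_1+\frac cK\sum_{k=0}^{K-1}\omega_k\,\zeta(Kx_1-k).$$
For $s\le1$ and small constants $a_0$ and $c$, these functions lie in $\mathcal F$ and increase strictly in $x_1$. Noiseless answers do not depend on $\omega$. Flipping one bit costs $O(c^2m/K^3)$ in squared Hellinger distance, so Fact 4 gives a bound of order $K^{-2}$. ∎

### A.4 Proofs of Corollaries 4–6

**Corollary 4, lower bound.** For any graph, $\mu(p)\le\min\{n,pN\}$ gives
$$\psi(r,t)\le\min\{nrt^{\alpha-2},\ \lambda^2Nr^2t^{-\beta}\}.$$
Taking $t=\sqrt r$ in (4) and using $m\le n$, we get
$$\Phi\ge n^{-2/\alpha},\qquad\Phi\ge\min\{m^{-2/(2+\alpha)},(\lambda^2N)^{-2/(\alpha+1+2\kappa)}\}.\tag{12}$$
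With Theorem 2, this settles $\beta\le0$.

For $\beta>0$, let $r=\min\{m^{-2/(2+\alpha)},\rho_N\}$. If $r<1/m$, the term $m^{-2/3}$ dominates it. Otherwise $t=(mr)^{-1/\alpha}$ lies in $[\sqrt r,1]$, and $\psi(r,t)\le\lambda^2Nr^{2+\beta/\alpha}m^{\beta/\alpha}\le1$. Hence $\Phi\ge r$.

**Corollary 4, upper bound.** Whenever the value of $\rho$ chosen below exceeds $1$, use the zero estimator.

If $\rho_N\ge m^{-2/(2+\alpha)}$, take $\rho=2m^{-2/(2+\alpha)}$. Then $\mathcal T$ is empty and Proposition 7 gives the claim.

Otherwise take $\rho=m^{-2/3}+n^{-2/\alpha}+\rho_N$ and
$$r_t=4B\Big(\frac{t^{2-\alpha}}n+\frac{t^{\beta/2}}{\lambda\sqrt N}\Big).$$
By (11), $\psi(r_t,t)\ge1$. For $\alpha>2$ the first terms sum to $O(\rho^{1-\alpha/2}/n)$, and for $\alpha\le2$ they sum to $O(\log(2m)/n)$. Both are $O(\rho)$.

The second terms sum to $O(\rho^{\beta/4}/(\lambda\sqrt N))$ if $\beta<0$, and to $O(\tau^{\beta/2}/(\lambda\sqrt N))$ if $\beta>0$. Both are $O(\rho)$ because $\rho\ge\rho_N$. If $\beta=0$ they sum to $O(\rho_N\log(2m))$. Proposition 7 completes the proof. ∎

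**Corollary 5.** In case (a), $\lambda^2N\gtrsim n^{1+(1+2\kappa)/\alpha}$, so $\rho_N\lesssim n^{-2/\alpha}$.

In case (b) we may assume $n\ge2$, so that $N\asymp n^2$. If $\alpha>3$, then $\rho_N\asymp n^{-4/(\alpha+1)}\le n^{-2/\alpha}$. If $\alpha\le3$, then $n\ge m$ gives $\rho_N\lesssim1/m$, so $\rho_N\log(2m)\lesssim m^{-2/3}$.

The converse follows from Theorem 2 and the second inequality in (12), since $m^{-2/(2+\alpha)}\ge n^{-2/(2+\alpha)}$ is of larger order than $n^{-2/\alpha}$. ∎

**Corollary 6.** Take $G$ to be a disjoint union of cliques, with $\kappa=0$ and $\lambda=1/2$. Theorem 1 applies to ranked groups. So does Theorem 2, because its answers come from a total order. Applying (11) to each clique gives
$$\mu(t/4)\asymp\sum_jn_j\min\{1,t(n_j-1)\}.$$
Both sides are nondecreasing in $t$, so $\varepsilon_G\asymp\varepsilon$, and (6) gives the first claim. The second is Corollary 4 with $N=n(q-1)/2$. ∎

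## Appendix B. Auxiliary Technical Results

**Fact 1 (Entropy; van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5).** For every $t>0$, the class $\mathcal F$ has a sup-norm $t$-net, contained in $\mathcal F$, of log-cardinality at most $C_0t^{-d/s}$. The nondecreasing functions from $(0,1)$ to $[-M,M]$ have an $L^2$ $t$-net of log-cardinality at most $C/t$.

**Fact 2 (Monotone rearrangement).** Bounded random variables $U,U'$ on one probability space satisfy
$$\|Q_U-Q_{U'}\|_{L^2(0,1)}^2\le\mathbb E(U-U')^2.$$
Equality holds if both are nondecreasing functions of one real random variable.

**Fact 3 (Negative association; Dubhashi and Ranjan, 1998).** Let $(\chi_{ij})$ be a random zero-one matrix with independent rows, each containing at most one $1$. If $F_j$ is a nonnegative nonincreasing function of column $j$, then $\mathbb E\prod_jF_j\le\prod_j\mathbb EF_j$.

**Fact 4 (Hellinger distance and Assouad's lemma; Tsybakov, 2009, Section 2.4 and Theorem 2.12).** The squared Hellinger distance $\int(\sqrt{dQ}-\sqrt{dQ'})^2$ is at most $2$ and is subadditive over products. For two joint laws with a common marginal, it equals the expected squared distance between the conditional laws. It is at most $\eta^2/4$ between unit-variance Gaussians whose means differ by $\eta$, and at most $8w^2$ between Bernoulli$(1/2+w)$ and Bernoulli$(1/2-w)$.

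Let $f_\omega=f_*+\eta\sum_{k=1}^K\omega_k\phi_k$ for $\omega\in\{0,1\}^K$, where the $\phi_k$ have disjoint supports and $\|\phi_k\|_P^2\ge a$. Suppose the laws of the data have squared Hellinger distance at most $1/4$ whenever $\omega$ and $\omega'$ differ in one bit. Then every estimator satisfies
$$\max_\omega\mathbb E_\omega\|\widehat f-f_\omega\|_P^2\ge Ka\eta^2/16.$$
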